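# ESTIMATING NON-RESONANT SMOOTH TRANSITION REGRESSION TREES OF BOUNDED SIZE IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper shows that smooth splits change the computational complexity of regression trees. The data are $T$ observations from a Smooth Transition Regression Tree (STR-Tree) with $m$ candidate regressors and independent Gaussian errors. The number of leaves, the leaf values and the slopes are bounded. The slopes are also non-resonant, which is automatic when no variable is split twice along a path and otherwise excludes only finitely many hyperplanes. The regressors have bounded densities and exponential tails, and are either independent or have a bounded, approximately known dependence. No marginal effect or minimum signal is assumed. We prove that a sequence of Lagrange Multiplier (LM) tests for heteroskedasticity, applied to one regressor at a time, attains mean squared error $O(\sqrt{\log(mT)/T})$. With high probability it selects no irrelevant variable and runs in time nearly linear in $mT$. If sparse noisy parity is hard and $T$ is at most polynomial in $m$, no fixed polynomial running time improves this rate for all tree sizes, and for sharp splits none improves on $1/\log T$. Statistical query bounds show that neither the condition on the slopes nor the bound on the size can be dropped.

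KEYWORDS. Regression trees, smooth transition, variable selection, Lagrange multiplier tests, computational lower bounds.

## 1. INTRODUCTION

Regression trees are grown one variable at a time because a search over all trees is too expensive. The standard method is CART (Breiman, Friedman, Olshen, and Stone 1984). Da Rosa, Veiga, and Medeiros (2008) used logistic splits in place of sharp ones, as Suárez and Lutsko (1999) had done, and specified the resulting STR-Tree by the LM tests of Luukkonen, Saikkonen, and Teräsvirta (1988). Their aim was a cheap, inference-based route to the correct model, and their evidence was a Monte Carlo study. Two questions remained. Can cheap tests on single variables succeed whatever the architecture and leaf values are? And does smoothness make the search easier than it is for sharp trees?

Later theory for sharp trees identifies the obstacle. Greedy trees are consistent in high dimension under additivity (Klusowski and Tian 2024) or a condition of sufficient marginal signal (Chi, Vossler, Fan, and Lv 2022). Tan, Klusowski, and Balasubramanian (2024) show, for binary regressors, that some heredity condition is necessary. Exhaustive search needs no such condition (Xu, Ghosh, and Tan 2026), but learning general trees is hard under cryptographic assumptions (Vardi 2026). For ensembles of smooth trees, Linero and Yang (2018) obtain posterior contraction rates, without a bound on running time.

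We answer both questions positively for trees with a bounded number of leaves and bounded, non-resonant slopes, under the sampling assumptions of Section 2. The tests must be applied to the *squared* residuals. A splitting variable may leave no trace in the conditional mean of the residual, but it always leaves one in the conditional second moment (Theorem 1). This gives a modeling cycle with nearly linear cost and mean squared error of order $\sqrt{\log(mT)/T}$ (Theorem 2). Assuming that sparse noisy parity is hard, the rate is optimal for a fixed polynomial running time when $T$ is at most polynomial in $m$ and the trees have sufficiently many leaves. Under the same conditions, sharp trees admit no rate better than $1/\log T$ (Theorem 3 and Corollary 1).

The use of second moments to detect interactions is not new. Andoni, Panigrahy, Valiant, and Zhang (2014) learn sparse polynomials from correlations with the squared response, and theirs is the closest earlier result. Fan, Kong, Li, and Lv (2016) screen quadratic models in this way. Jiang and Liu (2014) give a stepwise variance test, which is consistent when the relevant variables are assumed to be detectable. Joshi, Misiakiewicz, and Srebro (2024) express the query complexity of a given sparse model through its detectable sets of variables.

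Our contribution is to prove detectability for smooth trees, uniformly over unknown nonlinear parameters and down to arbitrarily small residuals, and to determine the resulting rate. For polynomials, detectability comes from the leading coefficient. Smooth trees have no leading coefficient, and the property can fail: a tree with slopes 1 and 2 can hide its variables completely (Theorem 4). The proof rests instead on the complex poles of the logistic function.

Two limitations should be stated. The constants in the upper bound come from a compactness argument and are not explicit. Also, the cycle returns the splitting variables and a fitted function. Arranging those variables into a tree is left to a second stage, whose cost does not depend on $m$.

Section 2 gives the model and the assumptions. Section 3 states the detectability theorem and Section 4 develops the modeling cycle. Section 5 contains the lower bounds and Section 6 the conclusions. All proofs are in the appendix.

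## 2. SMOOTH TRANSITION REGRESSION TREES

**2.1. Mathematical Formulation.** We observe $(\mathbf x_t,y_t)\in\mathbb R^m\times\mathbb R$, where

$$y_t=f(\mathbf x_t)+\varepsilon_t,\qquad t=1,\dots,T.$$

Each parent node of a binary tree carries a splitting variable $x_j$, a slope $\gamma>0$ and a location $c\in\mathbb R$. Its two outgoing edges carry the factors $G(x_j;\gamma,c)$ and $1-G(x_j;\gamma,c)$, where

$$G(s;\gamma,c)=\frac1{1+e^{-\gamma(s-c)}}.$$

The membership function $B_k$ of leaf $k$ is the product of the factors on the path to that leaf. The regression function is

$$f(\mathbf x)=\sum_k\beta_kB_k(\mathbf x)=\sum_k\beta_k\prod_{j=1}^m b_{kj}(x_j),\tag{1}$$

where $b_{kj}$ collects the factors of $B_k$ that involve $x_j$. The $B_k$ are nonnegative and sum to one. We write $S$ for the set of variables on which $f$ depends, and $\mathbf x_{-j}$ for $\mathbf x$ without its $j$th coordinate.

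A useful example is the full tree of depth $d=|S|$ given by

$$f(\mathbf x)=\beta\prod_{j\in S}\,[2G(x_j;1,0)-1].\tag{2}$$

If $d\ge2$ and the regressors are independent and symmetric about zero, then $E(y\mid x_j)=0$ for every $j$. All population coefficients in the cubic auxiliary regression of da Rosa, Veiga, and Medeiros (2008) then vanish at the root node.

**2.2. Main Assumptions.** Fix an integer $K\ge2$ and a constant $M\ge2$.

ASSUMPTION 1. *The tree has at most $K$ leaves, $|\beta_k|\le1$, and all slopes lie in $(0,M]$. For each $j$, at least one of the following holds.*

(a) *Splits on $x_j$ that lie on a common root-to-leaf path have the same slope.*

(b) *The slopes $\gamma_1,\dots,\gamma_r$ of all the splits on $x_j$ satisfy $|\sum_i n_i\gamma_i|\ge1/M$ for every nonzero $(n_1,\dots,n_r)\in\{0,\pm1,\pm2\}^r$.*

We call such trees *non-resonant*. Alternative (a) covers every tree in which no variable is repeated along a path, including (2), and every tree with a common slope. Alternative (b) covers any architecture, for $M$ large enough, as soon as the slope vector avoids finitely many hyperplanes. Locations are unrestricted, leaf values may coincide, and the parameters need not be identified.

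ASSUMPTION 2. *The errors are independent $N(0,\sigma^2)$ variables with $\sigma\le M$, independent of the regressors.*

Let $\mathcal M$ be the set of distributions $\mu$ on $\mathbb R$ that have a density bounded by $M$ and satisfy $\int e^{|s|/M}d\mu\le M$.

ASSUMPTION 3. *The $\mathbf x_t$ are independent with common law $P$. For each $j$ there is $\mu_j\in\mathcal M$ such that the product $P_j$ of $\mu_j$ and the law of $\mathbf x_{-j}$ has a density $\omega_j=dP_j/dP$ with values in $[1/M,M]$. Functions $\widehat\omega_j:\mathbb R^m\to[0,M]$ are given, with $\sup|\widehat\omega_j-\omega_j|\le\delta$.*

For independent regressors with marginals in $\mathcal M$ one takes $\widehat\omega_j=\omega_j=1$, and the marginals need not be known. For dependent regressors, $\omega_j$ is the inverse conditional density weight that makes $x_j$ independent of the others. It is needed only to a small constant accuracy $\delta$, which does not decrease with $m$ or $T$.

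We write $\|\cdot\|$ for the norm of $L^2(P)$, and $E_j$ and $\operatorname{Cov}_j$ for moments under $P_j$. The *importance* of $x_j$ is

$$I_j=E_j\big[\operatorname{Var}_j(f\mid\mathbf x_{-j})\big].$$

It vanishes for $j\notin S$.

## 3. DETECTING A SPLITTING VARIABLE

Put $u_j=G(x_j;1,0)$. In the following theorem, $h$ is any provisional fit that omits $x_j$.

THEOREM 1. *For every $\eta>0$ there are an integer $L$ and a constant $\kappa>0$, depending only on $K$, $M$ and $\eta$, with the following property. Under Assumptions 1 and 3, let $h$ be a bounded measurable function of $\mathbf x_{-j}$ such that $I_j\ge\eta\,E_j(f-h)^2$. Then*

$$\max_{1\le l\le L}\Big|\operatorname{Cov}_j\big((f-h)^2,\,u_j^l\big)\Big|\ \ge\ \kappa\,E_j(f-h)^2.\tag{3}$$

Thus, if an omitted variable accounts for a fixed share of the misfit, a fixed share of the misfit shows up as heteroskedasticity in that variable. The constants do not deteriorate when the misfit is small. Nor do they deteriorate when locations merge or diverge or, under (a), when slopes merge or tend to zero.

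REMARK 1. *With independent regressors, $I_j>0$ for every $j\in S$, because $f$ is analytic. Taking $h=0$ and using Assumption 2, we find that $E(y^2\mid x_j)$ is nonconstant if and only if $j\in S$. This is false for sharp splits: for $f=\prod_{j\in S}\operatorname{sign}(x_j)$, the square of $f$ is constant.*

## 4. MODEL BUILDING

Let $m\ge2$, let $T\ge4$ be even, and put

$$\tau=\sqrt{\frac{\log(mT)}T},\qquad R=1+\lceil\log^2(1/\tau)\rceil.$$

We assume $\tau\le1$. The first half of the sample is used for estimation and the second for testing.

**4.1. Estimation.** For $A\subseteq\{1,\dots,m\}$, let $\mathcal W_A$ be the linear space of functions

$$p(\mathbf x_A)\,\mathbf 1\{|x_j|\le R\text{ for all }j\in A\},$$

where $p$ is a polynomial of degree at most $R^2$ in each variable. Let $\widehat f_A$ be an ordinary least squares fit in $\mathcal W_A$, truncated to $[-1,1]$. No nonlinear optimization is involved.

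**4.2. Testing a Variable.** Let $e=y-\widehat f_A(\mathbf x)$, and let $\langle\cdot\rangle$ denote an average over the second half of the sample. For $j\notin A$ and $1\le l\le R$, define

$$Z_{jl}(A)=\langle\widehat\omega_j\rangle\langle\widehat\omega_je^2u_j^l\rangle-\langle\widehat\omega_je^2\rangle\langle\widehat\omega_ju_j^l\rangle.\tag{4}$$

With unit weights this is the sample covariance of $e^2$ and $u_j^l$. Up to scale, it is the score in the LM test of Breusch and Pagan (1979).

**4.3. Modeling Cycle.** Fix a constant $\lambda$ and start from $A=\emptyset$.

(1) Compute $\widehat f_A$ and the statistics (4).

(2) If the largest $|Z_{jl}(A)|$ exceeds $2\lambda\tau$, add the corresponding $j$ to $A$ and return to step (1).

(3) Otherwise stop, and report $\widehat S=A$ and $\widehat f=\widehat f_A$.

The cycle does not use the value of $K$.

THEOREM 2. *There are $\lambda$ depending only on $M$, and $\delta_0>0$ and $C$ depending only on $K$ and $M$, such that under Assumptions 1–3 with $\delta\le\delta_0$ the following hold with probability at least $1-C/(mT)$.*

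(1) *$\widehat S\subseteq S$, and $\widehat S$ contains every $j$ with $I_j>C\tau$.*

(2) *$\|\widehat f-f\|^2\le C\tau$.*

(3) *The cycle makes at most $K$ passes and uses at most $C[mT\log^2T+T(\log T)^C]$ operations, an evaluation of $G$ or $\widehat\omega_j$ being one operation.*

*Moreover, $E\|\widehat f-f\|^2\le C\sqrt{\log(mT)/T}$.*

REMARK 2. *If $\min_{j\in S}I_j>C\tau$, then $\widehat S=S$ with probability at least $1-C/(mT)$. For a fixed tree and independent regressors with fixed marginals, this condition holds for large $T$ whenever $\log m=o(T)$. Any procedure that chooses the architecture, estimates the parameters or builds confidence intervals from $(y,\mathbf x_{\widehat S})$ then agrees, with probability tending to one, with the same procedure applied to the true splitting variables. There are at most $K-1$ of these.*

## 5. COMPUTATIONAL LOWER BOUNDS

If cost is ignored, the rate $\tau$ can be improved. The trees in Assumption 1 have a $T^{-1/2}$-net with $(mT)^{O(1)}$ elements, and by the standard bound for finite classes, least squares over the net has risk $O(\tau^2)$. The exponent in the cost of that search grows with $K$. We now show that the slower rate is the price of a fixed exponent. Throughout this section $\sigma=1$ and the regressors are independent.

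**5.1. Optimality of the Rate.** In the *$d$-sparse noisy parity problem*, a set $S\subseteq\{1,\dots,m\}$ of size $d$ is unknown. One may draw independent examples $(\mathbf z,z_0)$, where $\mathbf z$ is uniform on $\{\pm1\}^m$ and $z_0$ is $\prod_{j\in S}z_j$ with its sign flipped independently with probability $1/4$. The task is to find $S$ with probability at least $2/3$. Algorithms may use real arithmetic and draw from elementary distributions at unit cost.

The best known algorithms take time $m^{\Omega(d)}$; see Valiant (2015). We need only a weak form of the usual conjecture.

HYPOTHESIS P. *For every $p$ there is a $d$ such that no algorithm solves $d$-sparse noisy parity for all large $m$ in $O(m^p)$ operations.*

Let $\mathcal S_d$ be the set of smooth trees (2) with $|S|=d$ and $|\beta|\le1$. Let $\mathcal H_d$ be the corresponding set of sharp trees $\beta\prod_{j\in S}\operatorname{sign}(x_j)$. Both kinds have $2^d$ leaves, and the trees in $\mathcal S_d$ satisfy Assumption 1(a).

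THEOREM 3. *For every $d$ there is $c_d>0$ with the following property. Let the regressors be uniform on $[-1,1]$, $m\ge\max(3,d)$ and $T\ge\max(3,\log m)$. Suppose that an estimator can be computed, and evaluated at any point, in $W$ operations, and that*

$$\sup_{f\in\mathcal S_d}E\|\widehat f-f\|^2\le c_d\sqrt{\frac{\log m}T}\qquad\text{or}\qquad\sup_{f\in\mathcal H_d}E\|\widehat f-f\|^2\le\frac{c_d}{\log T}.\tag{5}$$

*Then $d$-sparse noisy parity can be solved in $O(m^2T+m^2W\log m)$ operations, with a constant depending only on $d$.*

The exponents in this bound do not involve $d$, which gives the following consequence.

COROLLARY 1. *Assume Hypothesis P and fix $p\ge1$. There is a $d$ such that, for every estimator with $W=O((mT)^p)$ and every sequence $T=T(m)$ computable in $O(m)$ operations with $\max(3,\log m)\le T\le m^p$, each inequality in (5) fails for infinitely many $m$.*

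In this range $\log(mT)$ is of the order of $\log m$. The cycle of Section 4 keeps its risk bound if it is made to report zero after $O((mT)^2)$ operations. Hence, under Hypothesis P, for each $p\ge2$ and all sufficiently large $K$, the optimal rate in time $O((mT)^p)$ is $\sqrt{\log m/T}$, including the logarithm.

Statistical lower bounds by reduction follow the approach of Berthet and Rigollet (2013). Our treatment of sharp trees uses a Gaussianization device of the kind found in Ma and Wu (2015).

REMARK 3. *The proof turns parity examples exactly into a binary response whose conditional mean is the smooth tree (2) with $\beta=1/2$. Under Hypothesis P, therefore, Theorem 2 does not extend to all bounded errors with conditional mean zero. Some restriction on their conditional law is needed.*

**5.2. The Role of the Assumptions.** A *statistical query algorithm* with tolerance $\theta$ (Kearns 1998) sees the data only through queries $\phi:\mathbb R^{m+1}\to[-1,1]$, chosen adaptively. Each query is answered by a number within $\theta$ of $E\phi(\mathbf x,y)$. The next result needs no unproved hypothesis.

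THEOREM 4. *For every $d$ there are $c_d,C_d>0$ with the following property. Let $m\ge\max(4,2d)$ and $0<\theta\le1/2$, and consider either of the following classes of STR-Trees with $|\beta_k|\le1$.*

(a) *The regressors have density $1/(\pi\cosh s)$, there are $16^d$ leaves, and every slope is 1 or 2.*

(b) *The regressors are standard logistic, there are at most $[C_d\log(1/\theta)]^d$ leaves, and every slope is 1.*

*For any algorithm that makes at most $c_d\theta^2m^d$ queries, there are a tree in the class and valid answers such that $\|\widehat f-f\|^2\ge c_d$ with probability at least $1/2$.*

The trees in (a) contain the resonance $2\gamma_1-\gamma_2=0$ and meet all our other assumptions. In (b), take $\theta=m^{-d/4}$. Non-resonant trees with $O(\log^dm)$ leaves then require $\Omega(m^{d/2})$ queries at that tolerance. Since $d$ is arbitrary, the number of queries and $1/\theta$ cannot both be polynomial in $K$ and $m$. Both constructions use the known difficulty of learning periodic functions; see, for example, Song, Vempala, Wilmes, and Xie (2017).

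## 6. CONCLUSIONS

Smooth splits were brought into the STR-Tree to make classical inference possible. They also remove a computational obstacle. For non-resonant trees of bounded size, under Assumptions 2 and 3 with sufficiently accurate weights, tests on one variable at a time find every splitting variable of non-negligible importance in nearly linear time. If sparse noisy parity is hard, the resulting rate is optimal in the sense of Corollary 1, and sharp trees admit nothing comparable. Explicit constants, and the case of strong unknown dependence among the regressors, remain open.

## REFERENCES

ANDONI, A., R. PANIGRAHY, G. VALIANT, AND L. ZHANG (2014): "Learning Sparse Polynomial Functions," *ACM-SIAM Symposium on Discrete Algorithms*.

BERTHET, Q., AND P. RIGOLLET (2013): "Complexity Theoretic Lower Bounds for Sparse Principal Component Detection," *Conference on Learning Theory*.

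BREIMAN, L., J. H. FRIEDMAN, R. A. OLSHEN, AND C. J. STONE (1984): *Classification and Regression Trees*. Wadsworth.

BREUSCH, T. S., AND A. R. PAGAN (1979): "A Simple Test for Heteroscedasticity and Random Coefficient Variation," *Econometrica*, 47, 1287–1294.

CHI, C.-M., P. VOSSLER, Y. FAN, AND J. LV (2022): "Asymptotic Properties of High-Dimensional Random Forests," *Annals of Statistics*, 50, 3415–3438.

DA ROSA, J. C., A. VEIGA, AND M. C. MEDEIROS (2008): "Tree-Structured Smooth Transition Regression Models," *Computational Statistics and Data Analysis*, 52, 2469–2488.

FAN, Y., Y. KONG, D. LI, AND J. LV (2016): "Interaction Pursuit with Feature Screening and Selection," arXiv:1605.08933.

GYÖRFI, L., M. KOHLER, A. KRZYŻAK, AND H. WALK (2002): *A Distribution-Free Theory of Nonparametric Regression*. Springer.

JIANG, B., AND J. S. LIU (2014): "Variable Selection for General Index Models via Sliced Inverse Regression," *Annals of Statistics*, 42, 1751–1786.

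JOSHI, N., T. MISIAKIEWICZ, AND N. SREBRO (2024): "On the Complexity of Learning Sparse Functions with Statistical and Gradient Queries," arXiv:2407.05622.

KEARNS, M. (1998): "Efficient Noise-Tolerant Learning from Statistical Queries," *Journal of the ACM*, 45, 983–1006.

KLUSOWSKI, J. M., AND P. M. TIAN (2024): "Large Scale Prediction with Decision Trees," *Journal of the American Statistical Association*, 119, 525–537.

LINERO, A. R., AND Y. YANG (2018): "Bayesian Regression Tree Ensembles that Adapt to Smoothness and Sparsity," *Journal of the Royal Statistical Society, Series B*, 80, 1087–1110.

LUUKKONEN, R., P. SAIKKONEN, AND T. TERÄSVIRTA (1988): "Testing Linearity Against Smooth Transition Autoregressive Models," *Biometrika*, 75, 491–499.

MA, Z., AND Y. WU (2015): "Computational Barriers in Minimax Submatrix Detection," *Annals of Statistics*, 43, 1089–1116.

SONG, L., S. VEMPALA, J. WILMES, AND B. XIE (2017): "On the Complexity of Learning Neural Networks," *Advances in Neural Information Processing Systems*, 30.

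SUÁREZ, A., AND J. F. LUTSKO (1999): "Globally Optimal Fuzzy Decision Trees for Classification and Regression," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21, 1297–1311.

TAN, Y. S., J. M. KLUSOWSKI, AND K. BALASUBRAMANIAN (2024): "Statistical-Computational Trade-offs for Recursive Adaptive Partitioning Estimators," arXiv:2411.04394.

TREFETHEN, L. N. (2013): *Approximation Theory and Approximation Practice*. SIAM.

VALIANT, G. (2015): "Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem," *Journal of the ACM*, 62, Article 13.

VARDI, G. (2026): "Hardness of Learning Juntas and Decision Trees from Subexponential LWE," arXiv:2611.41514.

XU, Z., S. GHOSH, AND Y. S. TAN (2026): "On the Statistical Optimality of Optimal Decision Trees," arXiv:2603.05340.

## APPENDIX A. PROOFS

### Appendix A.1. Proof of Theorem 1

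Fix $j$, write $b_k=b_{kj}$, and put $b_0=1$. By (1), the map $s\mapsto(f-h)(s,\mathbf x_{-j})$ has the form

$$g(s)=\sum_{k\ge0}\mathbf v_kb_k(s),\tag{A.1}$$

with at most $K+1$ coefficients $\mathbf v_k$ in the real $L^2$ space of $\mathbf x_{-j}$. We identify their span isometrically with a subspace of $\mathbb R^{K+1}$. With $\mu=\mu_j$ and $u(s)=G(s;1,0)$,

$$E_j(f-h)^2=\int|g|^2d\mu,\qquad I_j=\int|g|^2d\mu-\Big|\int g\,d\mu\Big|^2,$$

and the covariance in (3) is $\operatorname{Cov}_\mu(|g|^2,u^l)$.

Call a curve (A.1) *admissible* if the $b_k$ come from a tree satisfying Assumption 1 and the $\mathbf v_k\in\mathbb R^{K+1}$ are arbitrary. We first describe the limits of admissible curves. We then show that a limit which lies on a sphere is constant.

*Limits of admissible curves.* Let $g_n=\sum_k\mathbf v_{nk}b_{nk}$ be admissible and not identically zero. Pass to a subsequence along which the shape of the tree, the nodes $i=1,\dots,r$ that split on the variable in question, and the alternative (a) or (b) are all fixed. Put $w_{ni}=1/(1+e^{\gamma_{ni}c_{ni}})$, so that

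$$G(s;\gamma_{ni},c_{ni})=\frac{w_{ni}e^{\gamma_{ni}s}}{1-w_{ni}+w_{ni}e^{\gamma_{ni}s}}.$$

Along a further subsequence, $(\gamma_{ni},w_{ni})\to(\gamma_i,w_i)\in[0,M]\times[0,1]$. The product $Q_n$ of the $r$ denominators then converges locally uniformly on $\mathbb C$ to

$$Q(z)=\prod_{i=1}^r(1-w_i+w_ie^{\gamma_iz}),$$

which is positive on $\mathbb R$.

A node occurs at most once on any path. Hence $F_n=Q_ng_n$ is a linear combination of the functions $\exp(z\sum_{i\in J}\gamma_{ni})$, $J\subseteq\{1,\dots,r\}$, and it solves

$$\prod_J\Big(\frac d{dz}-\sum_{i\in J}\gamma_{ni}\Big)F_n=0.\tag{A.2}$$

This is a monic linear equation of order $2^r$ with convergent constant coefficients. Choose $\alpha_n>0$ so that the initial data of $\alpha_nF_n$ at zero have norm one, and pass to a subsequence along which these data converge. Then $\alpha_nF_n$ converges locally uniformly on $\mathbb C$ to a nonzero solution $F$ of the limiting equation. This $F$ is a finite sum of real vector polynomials multiplied by exponentials with real exponents. Consequently

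$$\alpha_ng_n\to g=F/Q\tag{A.3}$$

locally uniformly off the zeros of $Q$, and in particular locally uniformly on $\mathbb R$.

LEMMA 1. *If the limit $g$ in (A.3) has constant norm on $\mathbb R$, then $g$ is constant.*

*Proof.* Let $|g|=\alpha$ on $\mathbb R$. For complex vectors write $\mathbf a\cdot\mathbf a=\sum_\nu a_\nu^2$, without conjugation. By analytic continuation,

$$g(z)\cdot g(z)=\alpha^2\quad\text{as meromorphic functions on }\mathbb C.\tag{A.4}$$

*Alternative (b).* The inequalities in (b) pass to the limit. The characteristic roots in the limit of (A.2) are therefore distinct, and $F(z)=\Pi(e^{\gamma_1z},\dots,e^{\gamma_rz})$, where $\Pi$ is a real vector polynomial of degree at most one in each argument.

Put $\Psi(\mathbf U)=\prod_i(1-w_i+w_iU_i)$. The polynomial $\Pi\cdot\Pi-\alpha^2\Psi^2$ has degree at most two in each argument. By (b), its monomials become distinct exponentials when $U_i=e^{\gamma_iz}$, so (A.4) forces it to be the zero polynomial.

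Each nonconstant factor of $\Psi$ vanishes on a real hyperplane. On that hyperplane $|\Pi|^2=0$, so the factor divides every coordinate of $\Pi$. Cancelling the factors one at a time leaves a polynomial map of constant norm on $\mathbb R^r$. Such a map is constant, and hence so is $g$.

*Alternative (a), Step 1: the leading Laurent coefficients.* Call split $i$ *active* if $\gamma_i>0$ and $0<w_i<1$. For an active split, $c_{ni}$ has a finite limit $c_i$, and the $i$th factor of $Q$ has simple zeros at the points $c_i+\mathrm i\xi$ with $\xi\gamma_i/\pi$ an odd integer. The factor of an inactive split is $1$ or $e^{\gamma_iz}$ and has no zeros.

Suppose that $g$ has a pole on the line $\operatorname{Re}z=c$, and let $q\le r$ be the largest order of a pole on that line. For real $\xi$, put $z_\xi=c+\mathrm i\xi$ and

$$\mathbf a(\xi)=\frac1{2\pi\mathrm i}\oint g(z)(z-z_\xi)^{q-1}dz.\tag{A.5}$$

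The contour is a circle about $z_\xi$ whose closed disc contains no zero of $Q$ except possibly its center. Thus $\mathbf a(\xi)$ is the coefficient of $(z-z_\xi)^{-q}$ in $g$, and $\mathbf a$ is not identically zero. The coefficient of order $-2q$ in (A.4) gives

$$\mathbf a(\xi)\cdot\mathbf a(\xi)=0\quad\text{for all }\xi.\tag{A.6}$$

Let $\Gamma$ be the set of limiting slopes of the active splits. Let $\mathcal V$ be the real vector space of functions

$$\xi\mapsto\sum_{\gamma\in\Gamma}\mathbf 1\{\xi\gamma/\pi\text{ is an odd integer}\}\,\mathbf p_\gamma(\mathrm i\xi),\tag{A.7}$$

where each $\mathbf p_\gamma$ is a polynomial of degree less than $q$ with coefficients in $\mathbb R^{K+1}$. We claim that $\mathbf a\in\mathcal V$.

Fix $\xi$ and replace $g$ by $\alpha_ng_n$ in (A.5). The resulting integrals converge to $\mathbf a(\xi)$. For large $n$, the poles of $b_{nk}$ inside the circle come from the active splits $i$ on the path to leaf $k$ for which $c_i=c$ and $\xi\gamma_i/\pi$ is odd. Such a pole lies at

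$$z^*=c_{ni}+\mathrm i\xi\gamma_i/\gamma_{ni}.$$

By (a), all factors of $b_{nk}$ have slope $\gamma_{ni}$, so $b_{nk}(z)=H(e^{\gamma_{ni}z})$ for a real rational function $H$. Therefore

$$b_{nk}(z^*+\zeta)=H\big(-e^{\gamma_{ni}(c_{ni}+\zeta)}\big).$$

The Laurent coefficients of this function at $\zeta=0$ are real and do not depend on $\xi$. Also, for $z=z^*+\zeta$,

$$z-z_\xi=\zeta+(c_{ni}-c)+\mathrm i\xi\,(\gamma_i/\gamma_{ni}-1).$$

The residue of $b_{nk}(z)(z-z_\xi)^{q-1}$ at $z^*$ is thus a real polynomial in $\mathrm i\xi$ of degree less than $q$.

Multiply by $\alpha_n\mathbf v_{nk}$ and sum over the leaves and, within each leaf, over the distinct locations $c_{ni}$. This defines a function $\mathbf a_n\in\mathcal V$ which, for each fixed $\xi$, equals the contour integral of $\alpha_ng_n$ once $n$ is large. Hence $\mathbf a_n\to\mathbf a$ pointwise. A finite-dimensional space of functions is closed under pointwise limits, and the claim follows.

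*Step 2: there are no poles.* Choose $\xi_0$ with $\mathbf a(\xi_0)\ne0$. Then $\xi_0\ne0$, because $g$ has no real poles. Choose a positive integer $N$ such that $N\xi_0\gamma/\pi$ is an even integer whenever $\gamma\in\Gamma$ and $\xi_0\gamma/\pi$ is rational.

Each indicator in (A.7) takes the same value at all the points $\xi_k=(1+kN)\xi_0$, $k=0,1,\dots$. So $\mathbf a(\xi_k)=\mathbf p(\mathrm i\xi_k)$ for a single nonzero polynomial $\mathbf p$ with real vector coefficients. By (A.6), $\mathbf p\cdot\mathbf p$ has infinitely many roots and vanishes identically. On the real line this says $|\mathbf p|^2=0$, a contradiction. Hence $g$ is entire.

*Step 3: growth.* As an entire quotient of functions of order at most one, each coordinate of $g$ has order at most one, by Hadamard's factorization theorem. Choose a real $c$ different from all the active $c_i$. On the line $\operatorname{Re}z=c$, $|Q|$ is bounded away from zero and $F$ grows at most polynomially. On the real line $g$ is bounded.

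These two lines cut the plane into four quadrants. In each of them, apply the Phragmén–Lindelöf theorem to the coordinates of $g(z)/(z-z_*)^{2^r}$, with $z_*$ outside the closed quadrant. The theorem applies because the order is less than two. It follows that $g$ has polynomial growth on $\mathbb C$. So $g$ is a polynomial bounded on $\mathbb R$, and is constant. $\square$

*Completion of the proof.* Suppose that the theorem fails for some $\eta$. After rescaling, there are $\mu_n\in\mathcal M$ and admissible $g_n$ such that

$$\int|g_n|^2d\mu_n=1,\qquad\Big|\int g_n\,d\mu_n\Big|^2\le1-\eta,\qquad\max_{l\le n}\big|\operatorname{Cov}_{\mu_n}(|g_n|^2,u^l)\big|<\frac1n.\tag{A.8}$$

The family $\mathcal M$ is tight. Pass to a subsequence along which (A.3) holds and $\mu_n$ converges weakly to a distribution $\mu$. This limit has a density bounded by $M$.

By (A.8), $\int u^l|g_n|^2d\mu_n\to\int u^ld\mu$ for every $l\ge0$. A continuous compactly supported function $\chi$ on $\mathbb R$ is a uniform limit of polynomials in $u$. Therefore

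$$\int\chi|g_n|^2d\mu_n\to\int\chi\,d\mu.$$

On the other hand, (A.3) gives

$$\alpha_n^2\int\chi|g_n|^2d\mu_n\to\int\chi|g|^2d\mu.$$

Take $\chi\ge0$ with $\int\chi\,d\mu>0$. Since the zeros of $g$ are isolated, both limits are positive, and $\alpha_n$ converges to some $\alpha\in(0,\infty)$. Comparing the two limits for general $\chi$ shows that $|g|^2=\alpha^2$ $\mu$-almost everywhere. By analyticity the same holds on all of $\mathbb R$.

By Lemma 1, $g_n$ converges locally uniformly to a constant unit vector $\mathbf v$. For $0\le\chi\le1$, the Cauchy–Schwarz inequality gives

$$\liminf_n\ \mathbf v\cdot\int g_n\,d\mu_n\ \ge\ \int\chi\,d\mu-\Big(\int(1-\chi)^2d\mu\Big)^{1/2}.$$

Letting $\chi$ increase to one contradicts the middle inequality in (A.8).

Q.E.D.

### Appendix A.2. Proof of Theorem 2

Constants denoted by $C$ depend only on $K$ and $M$. For $A\subseteq S$, let $D(A)=\max_{j\in S\setminus A}I_j$, with $D(S)=0$. There are at most $2^K$ such sets, and $D(A)\le1$.

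LEMMA 2. *There is $C_1\ge1$ such that, with probability at least $1-C/(mT)$,*

$$\|\widehat f_A-f\|^2\le C_1[D(A)+\tau]\quad\text{for all }A\subseteq S.\tag{A.9}$$

*Proof.* The left side is at most 4. We may therefore assume $\tau\le\tau_0$, for a small constant $\tau_0$ depending on $K$ and $M$. Fix $A\subseteq S$.

*Step 1: freezing the omitted variables.* List $S\setminus A$ as $j_1,\dots,j_k$, and let $\mathbf x^{(0)}\sim P$. Obtain $\mathbf x^{(i)}$ from $\mathbf x^{(i-1)}$ by replacing coordinate $j_i$ with an independent draw from $\mu_{j_i}$. This operation preserves inequalities between measures and sends $P$ to $P_{j_i}\le MP$. The law of $\mathbf x^{(i-1)}$ is therefore at most $M^{i-1}P\le M^iP_{j_i}$, and

$$E\big[f(\mathbf x^{(i)})-f(\mathbf x^{(i-1)})\big]^2\le2M^iI_{j_i}.$$

By the triangle inequality, $E[f(\mathbf x^{(k)})-f(\mathbf x^{(0)})]^2\le2K^2M^KD(A)$. The same bound holds for some fixed value of the new draws. Hence there is a function

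$$h_A(\mathbf x)=\sum_k\beta_k'\prod_{j\in A}b_{kj}(x_j)$$

with $|\beta'_k|\le1$, $|h_A|\le1$ and $\|h_A-f\|^2\le CD(A)$.

*Step 2: approximation.* On the strip $|\operatorname{Im}z|\le\pi/(2M)$, the numbers $e^{\pm\gamma(z-c)}$ have nonnegative real part. So every $b_{kj}$ is holomorphic there, with modulus at most one.

By Bernstein's theorem (Trefethen 2013, Theorem 8.2), a function that is holomorphic and bounded by one inside the Bernstein ellipse of parameter $\varrho$ is within $2\varrho^{-N}/(\varrho-1)$ of a polynomial of degree $N$ on $[-1,1]$. Apply this to $b_{kj}(R\,\cdot)$ with $\varrho=1+\pi/(2MR)$ and $N=R^2$. The error on $[-R,R]$ is at most $CRe^{-R/C}\le C\tau$. Also,

$$P(|x_j|>R)\le M^2e^{-R/M}\le C\tau.$$

For $\tau_0$ small, we obtain $w_A\in\mathcal W_A$ with $|w_A|\le2$ and $\|w_A-f\|^2\le C[D(A)+\tau]$.

*Step 3: least squares.* Let $\|\cdot\|_*$ be the empirical norm on the first half of the sample, and put $J=(R^2+1)^K\ge\dim\mathcal W_A$. Least squares is an orthogonal projection, and truncation cannot increase the distance to $f$. Thus

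$$\|\widehat f_A-f\|_*^2\le\|w_A-f\|_*^2+2\sigma^2V/T,$$

where, given the regressors, $V$ is chi-squared with at most $J$ degrees of freedom. By Hoeffding's inequality, $\|w_A-f\|_*^2\le\|w_A-f\|^2+9\tau$ except with probability $1/(mT)$. Also, $\Pr(V>T\tau)\le2^{J/2}e^{-T\tau/4}$.

To return to the population norm we use Theorem 11.2 of Györfi, Kohler, Krzyżak, and Walk (2002). For $n$ observations and a class of functions bounded by $B$, it bounds the probability that some member $\phi$ has $\|\phi\|>2\|\phi\|_*+\epsilon$ by

$$3\mathcal N\exp\big(-n\epsilon^2/(288B^2)\big),$$

where $\mathcal N$ bounds the empirical $L^2$ covering numbers at radius $\sqrt2\epsilon/24$. Apply it to the truncated members of $\mathcal W_A$ minus $f$, with $B=2$, $n=T/2$ and $\epsilon=\sqrt\tau$. Theorems 9.4 and 9.5 of the same book give $\mathcal N\le(C/\tau)^{CJ}$ for a truncated linear space of dimension at most $J$.

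Finally, $T\tau=\log(mT)/\tau$, whereas $J$ is bounded by a power of $\log(1/\tau)$. For $\tau_0$ small, each exceptional probability is therefore at most $1/(mT)$. A union bound over $A$ proves (A.9). $\square$

*Sampling error of the statistics.* Condition on the first half of the sample, which fixes every $\widehat f_A$. Let $\bar Z_{jl}(A)$ be (4) with each average replaced by its expectation.

Every averaged variable is bounded in absolute value by $M(2+|\varepsilon|)^2$, so it is subexponential with a norm that depends only on $M$. Since $\tau\le1$, Bernstein's inequality gives a constant $a$, depending only on $M$, such that each average is within $a\tau$ of its mean except with probability $2(mT)^{-3}$. The means are bounded in terms of $M$, and there are at most $2^{K+2}mR\le CmT$ averages. Hence, for some $\lambda$ depending only on $M$, with probability at least $1-C/(mT)$,

$$|Z_{jl}(A)-\bar Z_{jl}(A)|\le\lambda\tau\quad\text{for all }A\subseteq S,\ j\notin A,\ l\le R.\tag{A.10}$$

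We work on the event where (A.9) and (A.10) both hold.

*Bias of the statistics.* Put $r_A=f-\widehat f_A$. Then $E(e^2\mid\mathbf x)=r_A^2+\sigma^2$, and the constant $\sigma^2$ cancels in $\bar Z_{jl}(A)$. If $\widehat\omega_j$ is replaced by $\omega_j$, what remains is $\operatorname{Cov}_j(r_A^2,u_j^l)$. The replacement changes each of the two products by at most $2M\delta\|r_A\|^2$. With $\delta'=4MC_1\delta$, we obtain

$$\big|Z_{jl}(A)-\operatorname{Cov}_j(r_A^2,u_j^l)\big|\le\lambda\tau+\delta'[D(A)+\tau].\tag{A.11}$$

For $j\notin S$ the covariance is zero, because $r_A$ is a function of $\mathbf x_{-j}$, which is independent of $x_j$ under $P_j$.

*Choice of constants.* Take $L$ and $\kappa$ from Theorem 1 with $\eta=1/(2MC_1)$. Choose $C_2\ge\max(1,8\lambda/\kappa)$ so large that $C_2\tau\le1$ implies $R\ge L$. Choose $\delta_0$ so that $\delta\le\delta_0$ implies

$$\delta'\le\min\{\kappa/8,\ \lambda/(C_2+1)\}.$$

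*One pass of the cycle.* Suppose that the current set satisfies $A\subseteq S$, and write $D=D(A)$.

First let $D\ge C_2\tau$, so that $R\ge L$. For a variable $j\in S\setminus A$ with $I_j=D$,

$$D\le E_jr_A^2\le M\|r_A\|^2\le2MC_1D.$$

Theorem 1, with $h=\widehat f_A$, gives $l\le R$ such that $|\operatorname{Cov}_j(r_A^2,u_j^l)|\ge\kappa D$. The right side of (A.11) is at most $3\kappa D/8$. So $|Z_{jl}(A)|\ge5\kappa D/8>2\lambda\tau$, while every statistic of a variable outside $S$ is at most $3\kappa D/8$ in absolute value. The cycle therefore adds a member of $S$.

Now let $D<C_2\tau$. By (A.11), no statistic of a variable outside $S$ exceeds $2\lambda\tau$ in absolute value. The cycle either stops or adds a member of $S$.

By induction, $A\subseteq S$ throughout. The cycle stops after at most $|S|+1\le K$ passes, and at that point $D(\widehat S)<C_2\tau$. This proves (1), and (2) follows from (A.9).

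Each pass costs $O(mTR)$ operations for the tests and $O(TJ^2+J^3)$ for the fit. Since $R\le C\log^2T$, this proves (3). The bound on the expected error follows from (2), because $\|\widehat f-f\|^2\le4$ always.

Q.E.D.

### Appendix A.3. Proof of Theorem 3

We turn parity examples into an approximate sample from a tree, and then read $S$ from the estimate.

*Smooth trees.* Let $\psi(s)=2G(s;1,0)-1$, an odd function, and define $a\in(0,1)$ by $a^4=\log m/(10T)$. Given an example $(\mathbf z,z_0)$, draw the $x_j$ independently from the densities $[1+z_j\psi(s)]/2$ on $[-1,1]$. Put $y=az_0+\varepsilon$, with $\varepsilon$ standard normal.

Then $\mathbf x$ is uniform on the cube. Given $\mathbf x$, the coordinates of $\mathbf z$ are independent with means $\psi(x_j)$. Hence

$$E(z_0\mid\mathbf x)=\varphi(\mathbf x):=\tfrac12\prod_{j\in S}\psi(x_j).$$

Put $f=a\varphi$, which belongs to $\mathcal S_d$.

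Fix $\mathbf x$. Let $p$ and $q$ be the densities, relative to $N(0,1)$, of the model law $N(f(\mathbf x),1)$ and of the simulated law of $y$. Then

$$q(y)=e^{-a^2/2}\,[\cosh(ay)+\varphi\sinh(ay)]\ge\frac1{2\sqrt e}.$$

In terms of the Hermite polynomials $H_k$, which are orthogonal under $N(0,1)$ with squared norms $k!$,

$$p-q=\sum_{k\ge2}\frac{f^k-E[(az_0)^k\mid\mathbf x]}{k!}\,H_k.$$

The terms with $k=0,1$ are absent because the two laws have the same mass and the same mean. Therefore

$$\int\frac{(p-q)^2}q\,dN(0,1)\le2\sqrt e\sum_{k\ge2}\frac{4a^{2k}}{k!}\le10a^4.$$

Let $\mathbb P$ and $\mathbb Q$ be the model law and the simulated law of $T$ observations, each joined with any independent randomness used later. Then

$$E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le(1+10a^4)^T\le m.$$

By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies

$$\mathbb Q(\mathcal E)\ge\mathbb P(\mathcal E)^2/m.\tag{A.12}$$

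*Sharp trees.* Now let $a=1/(8\sqrt{\log T})$ and $f=a\prod_{j\in S}\operatorname{sign}(x_j)$. Put $x_j=z_jU_j$, with the $U_j$ independent and uniform on $(0,1)$.

Let $p_\pm$ be the density of $N(\pm a,1)$ conditioned on $|y|\le1/(2a)$. On that interval $p_+/p_-=e^{2ay}\in[1/e,e]$, so $q_\pm=(3p_\pm-p_\mp)/2$ are probability densities. Draw $y$ from $q_{z_0}$. Since $\frac34q_\pm+\frac14q_\mp=p_\pm$, the law of $y$ given $\mathbf x$ is exactly $N(f(\mathbf x),1)$ conditioned on the interval.

As $1/(2a)-a\ge3\sqrt{\log T}$, the conditioning removes probability at most $2T^{-9/2}$ per observation. Thus, in the notation above,

$$\mathbb Q(\mathcal E)\ge\mathbb P(\mathcal E)-2T^{-7/2}\ge\mathbb P(\mathcal E)-1/4.\tag{A.13}$$

*Recovering $S$.* In both cases, $\|f\|^2/a^2$ is a positive constant depending only on $d$. Choose $c_d$ so that the relevant inequality in (5) implies $E\|\widehat f-f\|^2\le\|f\|^2/200$. Truncate $\widehat f$ to $[-a,a]$, which does not increase the error. By Markov's inequality, $\|\widehat f-f\|\le\|f\|/10$ with $\mathbb P$-probability at least $1/2$.

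Let $\widehat f^{(j)}$ be $\widehat f$ with the sign of its $j$th argument reversed. This reversal preserves the law of $\mathbf x$. It sends $f$ to $-f$ if $j\in S$ and leaves $f$ unchanged otherwise. On the event above,

$$\|\widehat f-\widehat f^{(j)}\|\ge1.8\|f\|\quad(j\in S),\qquad\|\widehat f-\widehat f^{(j)}\|\le0.2\|f\|\quad(j\notin S).$$

Since $|\widehat f/a|\le1$, Hoeffding's inequality shows that $O(\log m)$ uniform random points distinguish the two cases for all $j$, with probability at least $4/5$. The implied constant depends on $d$.

One trial therefore costs $O(mT+mW\log m)$ operations and returns $S$ with $\mathbb P$-probability at least $2/5$. By (A.12) or (A.13), it returns $S$ from simulated data with probability at least $4/(25m)$. After $20m$ independent trials, $S$ is among the candidates with probability at least $0.95$.

The parity on $S$ agrees with $z_0$ with probability $3/4$, and any other parity agrees with probability $1/2$. So $O(\log m)$ fresh examples pick out $S$ among the candidates with probability at least $0.9$. The total cost is as stated.

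Q.E.D.

### Appendix A.4. Proof of Theorem 4

A product of trees is a tree, obtained by attaching a copy of the second to every leaf of the first. We allow complex leaf values while forming products and take real parts at the end. In both cases we represent or approximate

$$f_S^\circ(\mathbf x)=a\cos\Big(\sum_{j\in S}\vartheta(x_j)\Big),\qquad|S|=d,$$

where $\vartheta(x_j)$ is uniform on $(0,2\pi)$ and $a\in(0,1]$ depends only on $d$.

*Case (a).* Let $\vartheta(s)=4\arctan e^s$. Its derivative is $2/\cosh s$, so $\vartheta(x_j)$ is uniform. Moreover,

$$e^{\mathrm i\vartheta(s)}=\Big(-\tanh s+\frac{\mathrm i}{\cosh s}\Big)^2.$$

With $G_1=G(s;1,0)$ and $G_2=G(s;2,0)$, direct calculation gives

$$\tanh s=2G_2-1,\qquad\frac1{\cosh s}=2\,[G_1(1-G_2)+(1-G_1)G_2].$$

So $-\tanh s+\mathrm i/\cosh s$ is a tree with four leaves, whose values have modulus at most $\sqrt5$. Multiply $2d$ such trees and take $a=5^{-d}$. Then $f_S=f_S^\circ$ belongs to the class.

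*Case (b).* Here $u=G(x_j;1,0)$ is uniform on $(0,1)$, and we take $\vartheta=2\pi u$. Splitting $N$ times along one branch gives the membership functions $u^k(1-u)$, $0\le k<N$, and $u^N$. The Taylor polynomial of degree $N$ of $e^{2\pi\mathrm iu}$ is such a tree. Its leaf values are partial sums of the Taylor coefficients, and so have modulus at most $e^{2\pi}$.

Multiply $d$ of these trees and take $a=e^{-2\pi d}$. This gives a tree $f_S$ with $(N+1)^d$ leaves and leaf values in $[-1,1]$. The Taylor remainder is $O(2^{-N})$, so for some $N$ with $N+1\le C_d\log(1/\theta)$,

$$\sup|f_S-f_S^\circ|\le\min(\theta/2,\ a/4).\tag{A.14}$$

Inequality (A.14) also holds, trivially, in case (a). It implies that the expectation of any query differs by at most $\theta/2$ between the models $f_S$ and $f^\circ_S$.

*The lower bound.* We use the standard orthogonality argument for statistical queries. Let $\mathbb P_S$ be the law of $(\mathbf x,y)$ under $f_S^\circ$. The marginal law of $y$ does not depend on $S$. Let $\mathbb P_0$ be its product with the law of $\mathbf x$, and put $\Lambda_S=d\mathbb P_S/d\mathbb P_0$.

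For $j\in S$, integrating out $x_j$ makes the angle uniform modulo $2\pi$, so $E_0(\Lambda_S\mid\mathbf x_{-j},y)=1$. If $S\ne S'$, take $j\in S\setminus S'$. Since $\Lambda_{S'}$ does not depend on $x_j$, the functions $\Lambda_S-1$ and $\Lambda_{S'}-1$ are orthogonal in $L^2(\mathbb P_0)$. By Jensen's inequality, with $\mathbf x'$ an independent copy of $\mathbf x$,

$$E_0\Lambda_S^2\le E\exp\big([f^\circ_S(\mathbf x)-f^\circ_S(\mathbf x')]^2\big)\le e^4.$$

Bessel's inequality now gives $\sum_S(E_S\phi-E_0\phi)^2\le e^4$ for every query $\phi$. Hence $E_0\phi$ is a valid answer under $f_S$ for all but at most $4e^4/\theta^2$ sets $S$.

Let the oracle answer $E_0\phi$ whenever this is valid, and give the exact value otherwise. Fix the internal randomness of the algorithm, and let $\widehat f$ be its output when every answer is $E_0\phi$. If there are at most $\theta^2\binom md/(16e^4)$ queries, this is the actual output for at least three quarters of the sets $S$.

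The $f_S^\circ$ are orthogonal with squared norm $a^2/2$, so any two are at distance $a$. At most one of them is at distance less than $a/2$ from $\widehat f$. Since $\binom md\ge4$, it follows from (A.14) that, for at least half of the sets $S$, the output is $\widehat f$ and $\|\widehat f-f_S\|\ge a/4$.

Averaging over the internal randomness gives one set $S$ for which the error is at least $a/4$ with probability at least $1/2$. The theorem follows from $\binom md\ge(m/d)^d$.

Q.E.D.
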